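# Faster Instance-Specific Bounds for Exact Euclidean DBSCAN in Fixed Dimension, and Their Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ma and Li claim that DBSCAN can be solved in $O(n^{1+\delta}\log n)$ time when there are $n^\delta$ pre-clusters. Their analysis uses the inequality $\Delta_p=O(n^{1/d})$, where $\Delta_p$ is $\epsilon$ divided by the $minpts$-th nearest neighbor distance of a core-point $p$. We study the Euclidean case with fixed $d\ge3$ and constant $minpts\ge2$. On inputs that satisfy this inequality and are covered by $n^\delta$ pre-clusters of diameter at most $\epsilon$, we obtain time $O(n\log n+n^{1+\min\{\delta-1/d,\;c_d\}}\log n)$, where $c_d<1/2$. On arbitrary inputs we obtain time $O(n\log n+\sum_p\Delta_p^{(d-1)/2+\alpha})$ for every $\alpha>0$. Under the non-uniform Orthogonal Vectors hypothesis, the original claim fails in large fixed dimension, neither of our two restrictions can be dropped, and our exponents are optimal in the limit $d\to\infty$. If Hopcroft's problem needs $n^{4/3-o(1)}$ time, the threshold $\delta=1/d$ for near-linear time is exact for every $d\ge11$.**

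***Index Terms*—density-based clustering, DBSCAN, pre-clustering, bichromatic closest pair, conditional lower bounds**

## I. Introduction

DBSCAN [1] clusters a set $P$ of $n$ points in $R^d$ using a radius $\epsilon$ and an integer $minpts$. A point is a *core-point* if at least $minpts$ points lie within distance $\epsilon$ of it. Core-points at distance at most $\epsilon$ are placed in the same cluster. The expensive step is to decide whether two groups of core-points contain such a close pair.

Ma and Li [2] first collect the core-points into *pre-clusters*, using the $minpts$-nearest-neighbor graph, and then test pairs of pre-clusters. Their main theorem [2, Theorem 10] states a running time of $O(n^{1+\delta}\log n)$ for $n^\delta$ pre-clusters in any fixed dimension.

Two steps of their proof do not hold in general. Let $\Delta_p$ be $\epsilon$ divided by the $minpts$-th nearest neighbor distance of a core-point $p$, and let $\Delta$ be the largest such ratio. Their Lemma 3 asserts a bound that gives $\Delta=O(n^{1/d})$, but shrinking a point set makes $\Delta$ arbitrarily large. Their Lemma 13 asserts that a nearest neighbor search keeps $O(1)$ candidate boxes, which fails for a query at the center of a sphere of data points.

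We show that the theorem cannot be repaired as stated, under a standard hardness hypothesis. We then determine the setting in which a bound of its form is true, and prove a polynomially smaller bound there.

**TABLE I: Running times on inputs with $\Delta=O(n^{1/d})$**

| $d$ | worst-case bound | new bound, any $\delta$ | new bound is $O(n\log n)$ for |
|---|---|---|---|
| 3 | $n\log^{25}n$, expected [7] | $n^{7/6}\log n$ | $\delta\le1/3$ |
| 4 | $n^{4/3}$ [6] | $n^{19/16}\log n$ | $\delta\le1/4$ |
| 6 | $n^{3/2}$ [6] | $n^{23/18}\log n$ | $\delta\le1/6$ |
| 8 | $n^{8/5}$ [6] | $n^{85/64}\log n$ | $\delta\le1/8$ |
| any | $n^{2-2/(\lceil d/2\rceil+1)}$ [6] | $o(n^{3/2})$ | $\delta\le1/d$ |

### A. Contributions

All results concern the Euclidean metric, fixed $d\ge3$ and constant $minpts\ge2$. Let $\ell=n^\delta$ be the least number of pre-clusters of diameter at most $\epsilon$ that cover the core-points.

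First, DBSCAN can be solved in time
$$O\big(n\log n+\min\{\ell\Delta^{d-1},\,n\Delta^{\gamma}\}\log\Delta\big),\qquad \gamma=\frac{d-1}{2}\Big(1-\frac1{\lceil d/2\rceil}\Big).$$
When $\Delta=O(n^{1/d})$, the term $n^{1+\delta}$ of [2] shrinks by a factor of at least $n^{1/d}$. On these inputs the time is $o(n^{3/2})$ however the pre-clusters are counted, and $o(n^{4/3})$ for $d\le8$. See Table I.

Second, every input can be solved in time $O(n\log n+\sum_p\Delta_p^{(d-1)/2+\alpha})$. Up to a constant, $\Delta_p^d$ is the nearest-neighbor estimate of the number of points within distance $\epsilon$ of $p$. Each core-point therefore pays less than the square root of its own estimate.

Third, we prove the conditional lower bounds stated in the abstract. They hold on inputs for which the pre-clustering of [2] returns only two pre-clusters.

We do not improve the worst-case complexity of DBSCAN, and we do not treat other $L_p$ metrics. For $d=3$ our first bound beats [7] when $\Delta=O(n^{1/3})$ and $\delta\le1/3$, but not for larger constant $\delta$.

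### B. Paper organization

Section II reviews earlier work and Section III fixes the terminology. Section IV proves the two upper bounds and Section V proves the lower bounds. Section VI concludes.

## II. Related Works

### A. Exact DBSCAN and closest pairs

Grid-based algorithms reduce DBSCAN to bichromatic closest pair problems between neighboring cells [3], [4]. We use the same reduction. The worst-case bounds for closest pairs are due to Agarwal et al. [5] and Chan and Zheng [6]. Cheng, Mo and Ding [7] recently gave an $O(n\log^{25}n)$ expected-time algorithm in $R^3$. It also refines groups of points while tracking nearly tight pairs, with a counting argument specific to three dimensions. Erickson [10] proved that point sets of spread $O(n^{1/3})$ in $R^3$ have Delaunay triangulations of linear size.

### B. Techniques used in this paper

Approximate closest pair algorithms [8], [9] exploit the fact that linearizing the distance between two small cells causes only a second-order error. They give exact answers on lattices, where distinct distances are separated by a gap. A bound on $\Delta$ provides no such gap, so we must also count the nearly tight pairs.

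For this count we discretize Minty's parametrization of monotone sets [11], which McCann, Pass and Warren [12] applied to optimal transport. We extend it to unequal densities by an entropy argument. Our lower bounds combine Lenz's orthogonal spheres [18], the squaring of inner products used by Erickson [13], and the dimension reduction of Saha, Xu and Ye [14].

## III. Preliminaries

The points of $P$ are distinct. We write $k=minpts$ and $e=d-1$, and logarithms are binary. Hidden constants depend on $d$, $k$ and $\alpha$. The algorithms run on the real RAM with square roots.

### A. DBSCAN terminologies

Let $r_p>0$ be the $k$-th smallest distance from $p$ to the points of $P$, with $p$ itself counted. Then $p$ is a core-point iff $r_p\le\epsilon$. For core-points put $\Delta_p=\epsilon/r_p$, and let $\Delta=\max\{2,\max_p\Delta_p\}$.

The clusters are the components of the graph that joins core-points at distance at most $\epsilon$. A non-core point joins each cluster that has a core-point within distance $\epsilon$ of it. If there is none, it is noise.

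### B. Pre-clusters

**Definition 1.** A *pre-cluster* is a set of core-points from one cluster. It is *compact* if its diameter is at most $\epsilon$. The least number of compact pre-clusters covering all core-points is denoted $\ell$.

**Definition 2.** The *kNN pre-clusters* are the components of the graph that joins each core-point to the core-points among its $k$ nearest neighbors.

The theorem of [2] counts kNN pre-clusters. Theorem 3 below shows why we count compact ones.

### C. Problems related to DBSCAN

**Fact 1 ([15]).** All values $r_p$ can be computed in $O(n\log n)$ time.

**Fact 2 ([6, Corollary 6.4(a)]).** Given $m$ red and blue points in $R^d$, one can decide in $O(m^\beta)$ time whether some red-blue distance is at most 1, where $\beta=2\lceil d/2\rceil/(\lceil d/2\rceil+1)$.

**Fact 3 ([9, Theorem 1.6]).** For every $\alpha>0$, a set of $m$ points in $R^d$ can be preprocessed in $O(m\log\frac1\rho+\rho^{-e/2-\alpha})$ time so that its width in any query direction is returned with relative error $\rho$ in $O(\log^2\frac1\rho)$ time.

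## IV. The new theoretical approach

Scale the input so that $\epsilon=1$. Algorithm 1 follows the four steps of the framework of [2].

**Algorithm 1: Overall algorithm**
```
1 Compute every r_p and mark the core-points;
2 Take the core-points of each grid cell as a pre-cluster;
3 Test adjacent cells and merge those with a close pair;
4 Attach the non-core points;
```

### A. Pre-clustering using a grid

For $x\in R^d$ write $x=(\bar x,x_d)$ with $\bar x\in R^{e}$, and call $x_d$ the height of $x$.

**Definition 3.** Two sets $A,B$ of diameter at most $1/(20d)$ form a *facing pair* if all $a\in A$ and $b\in B$ satisfy
$$|\bar a-\bar b|\le0.1,\qquad b_d-a_d\ge0.9,\qquad |a-b|\le1.2.$$

**Lemma 1.** With $O(n\log n)$ additional time, DBSCAN reduces to deciding, for $O(\ell)$ facing pairs of sets of core-points, whether the two sets are within distance 1. Each core-point occurs in $O(1)$ pairs.

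*Proof.* Find the core-points by Fact 1. Sort each coordinate and cover its values greedily by disjoint half-open intervals of length $1/(20d^2)$. A *cell* is a product of such intervals that meets $P$. Its diameter is at most $1/(20d)$.

Call two cells adjacent if their interval indices differ by at most $20d^2+1$ in every coordinate. Points within distance 1 lie in equal or adjacent cells. Each cell has $O(1)$ adjacent cells, which are found by sorting. A compact pre-cluster meets $O(1)$ cells, so $O(\ell)$ cells contain core-points.

Let $A,B$ be the nonempty sets of core-points of two adjacent cells, and pick $a_0\in A$ and $b_0\in B$. If $|a_0-b_0|\le1$ the cells are merged, and if $|a_0-b_0|>1.1$ they are not. Otherwise, rotating $b_0-a_0$ onto the last axis makes $A,B$ a facing pair. A graph search on the cells then gives the clusters.

A cell containing a non-core point has fewer than $k$ points. Comparing each non-core point with all points of its own and adjacent cells therefore takes $O(n)$ time in total. □

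### B. Final-clustering using columns

Fix a facing pair and let $\mu=\min_{a\in A,\,b\in B}|a-b|^2$. For $a,a'\in A$ with $a'_d\ge a_d$ and any $b\in B$,
$$|a-b|^2-|a'-b|^2=\langle a'-a,\;2b-a-a'\rangle\ \ge\ 1.8\,(a'_d-a_d)-0.2\,|\bar a'-\bar a|.\tag{1}$$
The same holds for $B$ with heights reversed.

*1) Columns and caps.* Enclose the projection of $A$ in a cube of side $1/(2d)$ in $R^e$, and subdivide this cube dyadically. A *level-$s$ column* is a nonempty set consisting of all points of $A$ that project into one subcube of side $2^{-s}/(2d)$. There is exactly one level-0 column.

The *tip* of a level-$s$ column is a highest point of it. Its *cap* consists of its points at most $2^{-s}/2$ below the tip. The cap has diameter less than $2^{-s}$. By (1), every point of the column outside the cap is farther than the tip from every $b\in B$. Columns of $B$ are defined likewise, with lowest points as tips.

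A set of core-points is *$S$-sparse* if all its points satisfy $r_p\ge2^{-S}$. Its level-$S$ caps then have fewer than $k$ points. To *thin* such a set is to keep only these caps. Thinning takes $O(S+1)$ time per point and does not change $\mu$. Afterwards,
$$\text{a level-}s\text{ column has at most }k\,2^{e(S-s)}\text{ points}\qquad(0\le s\le S).\tag{2}$$

*2) Counting tight pairs.* Let $X$ be a level-$s$ column of $A$ and $Y$ a level-$t$ column of $B$. The pair $(X,Y)$ is *tight* if some $a\in X$ and $b\in Y$, its *witnesses*, satisfy
$$|a-b|^2\le\mu+24\cdot2^{-s-t}.$$
Replacing either column by an ancestor preserves tightness.

**Lemma 2.** A pair of columns of levels $(s,t)$ contains $O(2^{eh})$ tight pairs of levels $(s+h,t+h)$.

*Proof.* Put $\lambda=2^{-s-h}$, $\nu=2^{-t-h}$ and $\eta=24\lambda\nu$. Fix witnesses for each tight pair. For two witness pairs $(a,b)$ and $(a',b')$, set $u=(a-a')/\lambda$ and $v=(b-b')/\nu$. Since
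$$2\langle a-a',b-b'\rangle=|a-b'|^2+|a'-b|^2-|a-b|^2-|a'-b'|^2\ge-2\eta,$$
we have $\langle u,v\rangle\ge-24$.

By symmetry assume $a'_d\ge a_d$. The left side of (1) is at most $\eta$, so $|a_d-a'_d|\le|\bar a-\bar a'|/9+\eta$. Hence $|u_d|\le|\bar u|/9+24$, and likewise $|v_d|\le|\bar v|/9+24$. Therefore
$$|\bar u+\bar v|^2\ \ge\ |\bar u|^2+|\bar v|^2-48-u_d^2-v_d^2\ \ge\ \tfrac{79}{81}\big(|\bar u|^2+|\bar v|^2\big)-2352.\tag{3}$$

Map each tight pair to $\bar a/\lambda+\bar b/\nu\in R^e$. The images lie in a set of diameter at most $2^h$, which is covered by $O(2^{eh})$ unit cubes. If two images share a cube, then $|\bar u+\bar v|^2\le e$, and (3) gives $|\bar u|,|\bar v|=O(1)$. The two columns of $A$ are then $O(1)$ grid steps apart, and so are the two columns of $B$. Thus each cube receives $O(1)$ pairs. □

The next lemma handles sets of different densities.

**Lemma 3.** If $t\le s\le2t$, there are $O(|A|\,2^{es/2}+|B|\,2^{et/2})$ tight pairs of levels $(s,t)$.

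*Proof.* Write the bound of Lemma 2 as $2^{eh+c}$. Suppose there are more than $2^c(|A|2^{es/2}+|B|2^{et/2})$ tight pairs, and regard them as edges of a bipartite graph. Repeatedly delete columns of $A$ of degree at most $2^{c+es/2}$ and columns of $B$ of degree at most $2^{c+et/2}$. Some edge survives.

Let $(X,Y)$ be a uniformly random surviving edge, and let $\mathsf H$ denote entropy. The degree bounds give
$$\mathsf H(Y\mid X)>es/2+c,\qquad \mathsf H(X\mid Y)>et/2+c.\tag{4}$$

Let $X_i$ and $Y_j$ be the ancestors of $X$ and $Y$ at levels $i$ and $j$. If $i+h\le s$ and $j+h\le t$, then $(X_{i+h},Y_{j+h})$ is tight. Conditioning does not increase entropy, so Lemma 2 yields
$$\begin{aligned}\mathsf H(X_{i+h}\mid X_i,Y)+\mathsf H(Y_{j+h}\mid Y_j,X)&\le\mathsf H(X_{i+h}\mid X_i,Y_j)+\mathsf H(Y_{j+h}\mid X_{i+h},Y_j)\\&=\mathsf H(X_{i+h},Y_{j+h}\mid X_i,Y_j)\le eh+c.\end{aligned}\tag{5}$$
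Taking $i=j=0$ and $h=t$, and using (4), we get
$$\mathsf H(X_t\mid Y)<et-es/2.\tag{6}$$

Now let $h=s-t$, so that $0\le h\le t$. We claim that
$$\mathsf H(X\mid X_t,Y)\le eh/2+c.\tag{7}$$
This is trivial for $h=0$. Otherwise cover $[0,t]$ by $\lceil t/h\rceil\le s/h$ intervals $[j,j+h]\subseteq[0,t]$ with integer endpoints. By the chain rule, the corresponding values $\mathsf H(Y_{j+h}\mid Y_j,X)$ sum to at least $\mathsf H(Y\mid X)>es/2$. One of them is therefore at least $eh/2$. Applying (5) with this $j$ and with $i=t$ proves (7).

Adding (6) and (7) gives $\mathsf H(X\mid Y)<et/2+c$, contradicting (4). □

*3) The refinement algorithm.* Let $X,Y$ be columns of levels $(s,t)$ with tips $x,y$, and put $\tau=2^{-s-t}$. An *estimate* $E(X,Y)$ is the value of
$$\min_{a\in\mathrm{cap}(X)}|a-y|^2+\min_{b\in\mathrm{cap}(Y)}|x-b|^2-|x-y|^2,\tag{8}$$
where each of the two minima may be computed with additive error at most $2\tau$.

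**Algorithm 2: Closest pair of a facing pair**
```
Input: thinned sets A (S-sparse) and B (T-sparse), S ≥ T.
1 Build the columns, tips and caps up to levels S and T;
2 L ← {the pair of level-0 columns};
3 for (s,t) = (1,1), ..., (T,T), (T+1,T), ..., (S,T) do
4     Replace each pair in L by the level-(s,t) pairs inside it;
5     Compute an estimate for each pair; let E* be the least;
6     Keep the pairs with estimate at most E* + 12·2^(-s-t);
7 Return the closest pair of points over all pairs in L;
```

**Lemma 4.** Algorithm 2 returns a closest pair, and every pair kept in Line 6 is tight.

*Proof.* The distance between two columns is attained between their caps. We have the identity
$$|a-b|^2=|a-y|^2+|x-b|^2-|x-y|^2-2\langle a-x,b-y\rangle.$$
For $a,b$ in the caps, its last term has absolute value at most $2\tau$. So $E(X,Y)$ is within $6\tau$ of the squared distance between $X$ and $Y$. In particular, $E^*\ge\mu-6\tau$.

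Fix a closest pair of points. By induction, its pair of columns is examined in each round. Its estimate is at most $\mu+6\tau\le E^*+12\tau$, so it is kept. This also shows $E^*\le\mu+6\tau$. Every kept pair thus has squared distance at most $E^*+18\tau\le\mu+24\tau$. □

Each kept pair produces $O(1)$ pairs in Line 4. By (2), each pair costs $O(1)$ in Line 7.

### C. The bound in terms of pre-clusters

**Theorem 1.** Euclidean DBSCAN with fixed $d\ge3$ and constant $minpts\ge2$ can be solved in time
$$O\big(n\log n+\min\{\ell\Delta^{d-1},\,n\Delta^\gamma\}\log\Delta\big),\qquad\gamma=\frac{d-1}2\Big(1-\frac1{\lceil d/2\rceil}\Big).$$

*Proof.* Note that $\gamma=e(1-1/\beta)$. Consider a facing pair with $m$ points.

If $m^\beta\le\Delta^e$, use Fact 2. The cost is $O(m^\beta)$, and $m^\beta\le\min\{\Delta^e,m\Delta^\gamma\}$.

Otherwise $\Delta^e=\Delta^{e/\beta}\Delta^\gamma\le m\Delta^\gamma$ and $\log\Delta=O(\log n)$. Thin both sets with $S=T=\lceil\log\Delta\rceil$, and run Algorithm 2, evaluating (8) by scanning the caps. By Lemmas 2 and 4, round $(t,t)$ examines $O(2^{et})$ pairs. By (2), each costs $O(2^{e(S-t)})$. Every round therefore costs $O(\Delta^e)$, and the facing pair costs $O(m\log n+\Delta^e\log\Delta)$.

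In both cases the cost is $O(m\log n+\min\{\Delta^e,m\Delta^\gamma\}\log\Delta)$. By Lemma 1 there are $O(\ell)$ pairs, and their sizes sum to $O(n)$. □

**Corollary 1.** If $\Delta=O(n^{1/d})$ and $\ell=O(n^\delta)$, the time is
$$O\big(n\log n+n^{1+\min\{\delta-1/d,\;c_d\}}\log n\big),\qquad c_d=\gamma/d<1/2.$$
For $d\le8$ we have $c_d<1/3$.

**Corollary 2.** If the ratio of the largest to the smallest distance in $P$ is $O(n^{1/d})$, the time is $O(n\log n)$ for every $\epsilon$.

*Proof.* Let $x$ be $\epsilon$ divided by the smallest distance. If $x<1$, or if $\epsilon$ is at least the diameter of $P$, no facing pair arises. Otherwise $\Delta\le2x$ and $\ell=O(n/x^d)$, so $\ell\Delta^{d-1}\log\Delta=O(n)$. □

### D. The bound in terms of local density

A few very close points make $\Delta$ large. The next theorem charges that cost to those points alone.

**Lemma 5.** If $T\le S\le2T$, Algorithm 2 can be run in time $O\big((|A|2^{eS/2}+|B|2^{eT/2})\,2^{2\alpha T}\big)$.

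*Proof.* In every round $t\le s\le 2t$. By Lemmas 3 and 4, each round examines $O(|A|2^{eS/2}+|B|2^{eT/2})$ pairs. It remains to evaluate (8) quickly.

For $a\in\mathrm{cap}(X)$,
$$|a-y|^2=|x-y|^2-2\langle a-x,y-x\rangle+|a-x|^2,\qquad |a-x|^2\le2^{-2s}\le\tau.$$
So it suffices to find $\max_a\langle a-x,y-x\rangle$ with error at most $\tau/2$.

Add to the cap the point $z$ lying $2\cdot2^{-s}$ vertically below $x$. Then $\langle z-x,y-x\rangle\le-1.8\cdot2^{-s}$, while $\langle a-x,y-x\rangle\ge-1.2\cdot2^{-s}$ on the cap. Hence the desired maximum equals
$$\langle z-x,y-x\rangle+|y-x|\cdot W,$$
where $W\le3\cdot2^{-s}$ is the width of the enlarged cap in direction $y-x$. Apply Fact 3 to the enlarged cap with $\rho=2^{-T}/8$. The resulting error is at most $3.6\rho2^{-s}\le\tau/2$.

The second minimum in (8) is treated symmetrically when $s=t$. When $s>t$ we have $t=T$, so the cap of $Y$ has fewer than $k$ points and is scanned.

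Preprocessing costs $O((|A|+|B|)2^{(e/2+\alpha)T})$ per level, and a query costs $O((T+1)^2)$. There are at most $2T+1$ levels, and $(T+1)^3=O(2^{\alpha T})$. □

**Theorem 2.** For fixed $d\ge3$, constant $minpts\ge2$ and every $\alpha>0$, Euclidean DBSCAN can be solved in time
$$O\Big(n\log n+\sum_{p\text{ core}}\Delta_p^{(d-1)/2+\alpha}\Big).$$

*Proof.* Split a facing pair into classes $A_S$ and $B_T$ according to the value of $\lceil\log\Delta_p\rceil$. The class with index $S$ is $S$-sparse. Thin every class once, and solve every pair of nonempty classes. By symmetry, consider only $S\ge T$.

If $S>2T$, compare all pairs of points. By (2), $|B_T|=O(2^{eT})$. The cost summed over $T<S/2$ is thus $O(|A_S|2^{eS/2})$.

If $S\le2T$, use Lemma 5. A class with index $S$ occurs in $O(S+1)$ such pairs, on either side.

Each point of index $S$ is therefore charged $O(2^{(e/2+3\alpha)S})$, and $2^S<2\Delta_p$. Replace $\alpha$ by $\alpha/3$ and apply Lemma 1. □

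For example, suppose $\Delta_p=O(|\mathcal C|^{1/d})$ throughout each kNN pre-cluster $\mathcal C$, as [2, Lemma 3] asserts. Then Theorem 2 gives time $O(n\log n+\sum_{\mathcal C}|\mathcal C|^{3/2})$.

## V. Conditional lower bounds

This section uses the word RAM and integer inputs with logarithmically many bits. The *orthogonality problem* asks whether two sets of $N$ nonzero vectors contain an orthogonal pair, one vector from each set. We use two hypotheses.

**(H1) Non-uniform Orthogonal Vectors hypothesis.** For every $\eta>0$ there is a $c$ such that orthogonality in $\{0,1\}^{c\log N}$ cannot be decided in $O(N^{2-\eta})$ time, even with $O(N)$ words of advice depending only on $N$. This follows from non-uniform SETH by the reduction of Williams [16].

**(H2) Hopcroft hypothesis.** For no $\eta>0$ can an incidence among $N$ points and $N$ lines in the plane be detected in $O(N^{4/3-\eta})$ time. Such an instance is an orthogonality problem in dimension 3.

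**Lemma 6.** Under (H1), for every $\eta\in(0,1)$ there is a constant $D$ such that orthogonality in dimension $D$ cannot be decided in $O(N^{2-\eta})$ time.

*Proof.* By [14, Lemma 3.1], there are constants $K_0,L_0,w_0$ with the following property. For $b\ge1$ and $L\ge L_0$, put $M=\lceil L^{K_0b\sqrt L}\rceil$. There are maps $f,f':\{0,1\}^b\to\{0,\dots,M-1\}^{w_0}$ and a set $V\subseteq\{0,\dots,M\}$ such that vectors $x,y\in\{0,1\}^{bL}$, cut into blocks $x_i,y_i$ of length $b$, satisfy
$$\langle x,y\rangle=0\iff\sum_{i=1}^L\langle f(x_i),f'(y_i)\rangle\in V.$$

Take $c$ from (H1) for $\eta/2$, and put $b=\lceil c\log N/L\rceil$. For a large constant $L$, both $2^b$ and $M$ are $O(N^{\eta/2})$, so $f,f',V$ can be supplied as advice. For each $v\in V$, append $(v,1,0)$ to the images of the first set and $(-1,0,1)$ to those of the second. This gives $O(N^{\eta/2})$ orthogonality instances in dimension $D=w_0L+3$. Solving each in $O(N^{2-\eta})$ time would contradict (H1). □

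### A. Embedding many instances into two pre-clusters

**Lemma 7.** Let $j\ge1$, $d\ge D(D+1)/2+2j+3$ and $k=6^d$. Suppose we are given $g$ orthogonality instances in dimension $D$, each with between 1 and $K$ vectors per side, where $gK\ge k$. Let $w=\lceil K^{1/j}\rceil$ and let $Z\ge\max\{w,3k\}$ be an integer. One can construct, with $O(gK)$ operations, a DBSCAN instance in $R^d$ with $n=\Theta(gK)$ points such that:

1. All points are core-points, and $\Delta=O(Z)$.
2. There are exactly two kNN pre-clusters, of equal size, however ties are broken.
3. $\ell=O(1+g(w/Z)^{d-1})$.
4. There is a single cluster iff some instance has an orthogonal pair.

*Proof.* Repeat vectors until each side of each instance is indexed by $q\in\{0,\dots,w-1\}^j$. Put $R=2jw$ and
$$\sigma(q)=\big(q,\sqrt{R^2-|q|^2}\big).$$
Then $|\sigma(q)|=R$. Since $|q|\le R/2$, the last coordinate is 1-Lipschitz in $q$.

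Let $\psi(a)$ be the matrix $aa^{T}/|a|^2$, written in an orthonormal basis of the symmetric matrices. Then $|\psi(a)|=1$ and $\langle\psi(a),\psi(b)\rangle=\langle a,b\rangle^2/(|a|^2|b|^2)$.

Choose offsets $o_1,\dots,o_g$ at height 0 that form a connected subset of the square lattice of spacing $10R$, inside a cube of side $O(Rg^{1/(d-1)})$. In instance $i$, replace a vector $a$ of the first side with index $q$, and a vector $b$ of the second side with index $q'$, by
$$o_i+\big(\tfrac14\psi(a),\ \sigma(q),\ 0,\ 0\big)\ \text{(red)},\qquad o_i+\big(-\tfrac14\psi(b),\ 0,\ \sigma(q'),\ Z\big)\ \text{(blue)}.$$
The last entry is the height, and unused coordinates are zero. Set $\epsilon^2=Z^2+2R^2+1/8$, so that $\epsilon=\Theta(Z)$.

The squared distance between these two points is $\epsilon^2+\langle\psi(a),\psi(b)\rangle/8$. It is at most $\epsilon^2$ exactly when $\langle a,b\rangle=0$. Points of different instances are more than $7R$ apart horizontally. If their colors differ, their distance therefore exceeds $\epsilon$.

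Next add connecting points. Below each integer point $o_i+(0,\sigma(0),0,0)$, place red points at heights $-1,\dots,-2R$. Join the lowest of these along a spanning tree of the offsets, using all integer points on the tree edges. Add blue points symmetrically above height $Z$. This adds $O(gR)=O(gK)$ points.

An added point is farther than $\epsilon$ from all points of the other color. For tree points the height difference is at least $Z+2R$. For a vertical point and a point of its own instance, the squared distance is at least $2R^2+(Z+1)^2$. For a vertical point and a point of another instance, the horizontal distance exceeds $7R$.

Distinct points are at distance at least 1, and each color class is connected by steps of length at most $3/2$. By packing, a ball of radius 2 contains at most $5^d<k$ points. So the $k$ nearest neighbors of $p$ include all points within distance 2. By connectivity, $r_p\le2k<Z$, so they all have the color of $p$. Since also $r_p\ge1$, properties 1, 2 and 4 follow.

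Each color class lies in a box of height $O(Z)$ with horizontal sides $O(wg^{1/(d-1)})$. This gives property 3. □

In our applications the input entries and $Z$ are $n^{O(1)}$. Every red-blue distance larger than $\epsilon$ then exceeds it by $n^{-O(1)}$. We may thus round to $O(\log n)$ bits, increase $\epsilon$ slightly and scale to integers. All four properties are preserved.

### B. Limits of the upper bounds

**Theorem 3.** Let $minpts=6^d$. The following hold even for inputs with exactly two kNN pre-clusters, each of size $n/2$.

(a) Under (H1), for every $\eta>0$ and all sufficiently large $d$, DBSCAN cannot be solved in $O(n^{2-\eta})$ time, even when $\ell=O(1)$.

(b) Under (H1), for every $\delta\in(0,1]$, every $0\le\theta<\min\{\delta,1/2\}$ and all sufficiently large $d$, DBSCAN cannot be solved in $O(n^{1+\theta})$ time, even when $\Delta=O(n^{1/d})$ and $\ell=O(n^\delta)$.

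(c) Under (H2), for every $d\ge11$ and $\delta>1/d$, there is a $\theta>0$ for which the conclusion of (b) holds.

*Proof.* For (a), take $D$ from Lemma 6 and apply Lemma 7 with $g=j=1$ and $K=Z=N$.

For (b) and (c) we arrange that $K=\Theta(n^\kappa)$ with $0<\kappa<j/d$, and we put $Z=\lceil(gK)^{1/d}\rceil$. Then $Z\ge\max\{w,3k\}$ for large $n$, and Lemma 7 gives
$$\Delta=O(n^{1/d}),\qquad \ell=O\big(n^{1/d+\kappa((d-1)/j-1)}\big).\tag{9}$$

For (b), choose $\theta<\kappa<\min\{\delta,1/2\}$. Take $D$ from Lemma 6 for $\eta=2-2(1+\theta)/(1+\kappa)$. Let $j$ be the largest value allowed by Lemma 7, so that $j/d\to1/2$ as $d\to\infty$. For large $d$ we have $\kappa<j/d$, and the exponent of $\ell$ in (9) is below $\delta$.

Split each side of an instance of size $N$ into groups of at most $K=\lceil N^{2\kappa/(1+\kappa)}\rceil$ vectors. Use all $g=\lceil N/K\rceil^2$ pairs of groups. Then $n=\Theta(N^{2/(1+\kappa)})$ and $K=\Theta(n^\kappa)$. Time $O(n^{1+\theta})$ would be $O(N^{2-\eta})$, contradicting Lemma 6.

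For (c), take $D=3$ and $j=1$. Choose $0<\kappa<1/d$ with $1/d+\kappa(d-2)\le\delta$. Two rounds of $(1/r)$-cuttings [17], one primal and one dual, reduce Hopcroft's problem to $O(r^4)$ instances of size $O(N/r^3)$. This standard reduction takes $O(Nr\,\mathrm{polylog}\,N)$ time.

With $r=\lceil N^{(1-\kappa)/(3+\kappa)}\rceil$, and repeating instances if necessary, we get $n=\Theta(N^{4/(3+\kappa)})$ and $K=\Theta(n^\kappa)$. For $0<\theta<\kappa/3$, time $O(n^{1+\theta})$ would contradict (H2). □

Part (a) rules out [2, Theorem 10] as stated, and shows that Corollary 1 needs its condition on $\Delta$. Part (b) shows that this condition alone does not rescue a bound in terms of kNN pre-clusters.

Part (b) also matches the limiting exponent $1+\min\{\delta,1/2\}$ of Corollary 1. With $\delta=1$, it shows that the exponent in Theorem 2 cannot be lowered to $cd$ for a constant $c<1/2$ and all $d$. Part (c) shows that, for $d\ge11$, the near-linear range $\delta\le1/d$ cannot be enlarged.

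## VI. Conclusion

Under (H1), the number of kNN pre-clusters does not control the cost of exact DBSCAN in large fixed dimension. For the Euclidean metric and constant $minpts$, the cost can instead be bounded through compact pre-clusters and nearest neighbor distances. When $\Delta=O(n^{1/d})$, the exponent $1+\delta$ improves to $\max\{1,\,1+\min\{\delta-1/d,c_d\}\}$, which is conditionally optimal as $d\to\infty$. The best exponent for each small $d$ remains open.
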